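\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret in Multi-agent Multi-armed Bandit\\ with Personalized Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative and personalized federated bandits, each of $M$ clients observes only its own rewards but is evaluated on its own weighted average of the rewards of all clients. Instance-dependent regret bounds of order $\log T$ are known for this model, while its minimax regret has remained undetermined. For every weight matrix, we characterize the vectors of worst-case regrets that the clients can guarantee simultaneously. With $K$ arms and a central server, the characterization is tight up to a factor $O(\sqrt{\log K})$ for stochastic rewards and $O(\log T)$ for adversarial rewards. The algorithms also run on directed graphs. The rate $\sqrt T$ is attainable only if the clients split into separate groups, each with a common objective. Otherwise the rate is $T^{2/3}$, even for two adjacent clients, or $T$ if the graph cuts a client off from rewards that it needs. For federated bandits with personalization level $\alpha$ and $T\ge KM$, the stochastic minimax regret per client is $(\alpha+M^{-1/2})\sqrt{KT}+(\alpha(1-\alpha)^2K/M)^{1/3}T^{2/3}$, up to a factor $O(\sqrt{\log K})$.
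\end{abstract}

\section{Introduction}

In a Multi-armed Bandit (MAB) problem, a player pulls one of $K$ arms in each of $T$ rounds and sees the reward of that arm only. Its regret is the reward lost in comparison with the best fixed arm. Two kinds of guarantee describe the difficulty of the problem. Instance-dependent bounds fix the gaps between the mean rewards and grow as $\log T$ \citep{lai}. Mean-gap independent, or minimax, bounds hold uniformly over instances and grow as $\sqrt T$, for stochastic as well as adversarial rewards \citep{auer}. Only the second kind protects the player when some arms are nearly tied.

In multi-agent MAB, several clients pull arms in parallel, receive different rewards and exchange messages over a graph. Much of the literature gives all clients one objective, the reward averaged over the system. For adversarial rewards, \citet{yi} obtain regret of order $T^{2/3}$. \citet{xu} study lower bounds, including one of order $T^{2/3}$ on connected graphs whose size grows polynomially with $T$ and a linear one on disconnected graphs. \citet{qiu} show that the rate on a fixed connected graph is $\sqrt T$ up to logarithms. Thus a fixed connected system with a common objective has the same rate as a single player.

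Clients need not share an objective. \citet{shi} introduce federated MAB with personalization, where a client puts weight $\alpha$ on its own reward and $1-\alpha$ on the system average, and they prove logarithmic regret. \citet{reda} allow an arbitrary weight matrix and derive an instance-dependent lower bound, whose order is attained by \citet{shidani}. These bounds do not convert into $\sqrt T$ guarantees in the usual way, because a client pays its own gap for pulls whose number is dictated by the gap of another client. To our knowledge, neither the minimax regret of these models nor their adversarial version has been settled. That is the subject of this paper.

Other lines of work suggest what may happen. The rate $T^{2/3}$ appears when information is available only through costly actions, as with weakly observable feedback graphs \citep{alon} and partial monitoring \citep{bartok,kirschner}. The centralized collaborative problem can be viewed as a partial monitoring game with $K^M$ actions, so this theory anticipates the exponents $1/2$ and $2/3$. It does not give the sharp dependence on the weights, the trade-off between clients, or a decentralized algorithm. For a single player, the conflict between regret and estimation accuracy is studied by \citet{erraqabi} and \citet{slw}. \citet{pareto} describes the regrets that one player can guarantee against different arms, and we ask the analogous question across clients.

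Our lower bounds bear a resemblance to the construction of \citet{xu}. They plant a small bias in the rewards of one group of clients, and a second group is evaluated on this bias but is too far away to learn it in time. They also note that the resulting exponent coincides with that of \citet{alon}. Our two groups are separated by disagreement between objectives rather than by distance in the graph. We use decoy arms that are nearly tied with the biased arm for the second group and clearly better for the first. The first group then cannot afford to look for the bias. This mechanism works on a complete graph of fixed size, and its strength can be computed for every weight matrix.

The matching upper bounds require no coordination of exploration. Each client pulls each arm at a rate inversely proportional to its own estimated gap, spending the regret it is allowed and no more. We show that this serves all other clients as well as a central controller could, up to the logarithmic factors above. The sampling rule is inverse gap weighting \citep{abe,foster}, run in epochs as in \citet{slx}. For adversarial rewards we obtain the same effect from the entropy and log-barrier regularizer of \citet{bubeck}.

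In summary, this paper establishes
\begin{itemize}
\item the attainable vectors of worst-case regrets for every weight matrix under stochastic rewards, up to a factor $O(\sqrt{\log K})$ and an additive communication delay,
\item the corresponding result for adversarial rewards, tight up to $O(\log T)$ in the centralized setting,
\item a classification of all weight matrices and directed graphs into the rates $\sqrt T$, $T^{2/3}$ and $T$,
\item the minimax regret of federated MAB with personalization, in terms of $\alpha$, $M$, $K$ and $T$.
\end{itemize}

Section 2 defines the model. Section 3 states the results and proves the lower bounds, and Section 4 lists what remains open. The Appendix contains the full analyses of the two algorithms.

\section{Problem Formulation}

There are $M\ge2$ clients, $K\ge2$ arms and $T\ge 2K$ rounds. Logarithms are natural unless a base is shown, $\one$ is the all-ones vector, and $c,C$ denote positive universal constants.

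In round $t$, client $m$ pulls an arm $a_t^m$ and observes its local reward $r^m_{a_t^m}(t)\in[0,1]$. We write $r_a(t)=(r_a^n(t))_{n\le M}$. In the \emph{stochastic} setting, rewards are independent across clients and rounds, and $r_a(t)$ has a fixed distribution with mean vector $\mu_a\in[0,1]^M$. In the \emph{adversarial} setting, the rewards are arbitrary numbers fixed before the game.

The objectives are given by a matrix $W=(w_{mn})$ whose rows $w_m$ are probability vectors. The regret of client $m$ is
\[
R_m=\max_a\ \E\sum_{t=1}^T\ip{w_m}{r_a(t)-r_{a_t^m}(t)}.
\]
This is the model of \citet{reda}. The common objective corresponds to $w_m=\one/M$, and the model of \citet{shi} to $w_m=\alpha e_m+(1-\alpha)\one/M$. In the stochastic setting we write $\nu_a^m=\ip{w_m}{\mu_a}$ and $\Delta_a^m=\max_b\nu_b^m-\nu_a^m$. Then $R_m=\sum_a\Delta_a^m\E N_{m,a}$, where $N_{m,a}$ counts the pulls of arm $a$ by client $m$. For a set $A$ of arms, $N_{m,A}=\sum_{a\in A}N_{m,a}$.

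After each round, clients may send arbitrary messages along the edges of a directed graph $G$. Let $d\ge1$ be the smallest integer such that $G$ has a path of length at most $d$ from $n$ to $m$ whenever $w_{mn}>0$. We put $d=\infty$ if one of these paths is missing. A central server corresponds to the complete graph, where $d=1$. Policies may depend on $T$, $K$, $W$ and $G$. Except in the case $d=\infty$, our lower bounds hold even for a controller that sees all observations and chooses all arms.

A \emph{budget} is a vector $B\in[K,\infty)^M$, so that every client can afford to try every arm once. A policy \emph{meets} $B$ if $R_m\le B_m$ for every client on every instance. We also consider the two scalar criteria
\[
\mathcal R^{\max}=\inf_{\text{policy}}\ \sup_{\text{instance}}\ \max_m R_m,
\qquad
\mathcal R^{\rm avg}=\inf_{\text{policy}}\ \sup_{\text{instance}}\ \frac1M\sum_m R_m ,
\]
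which satisfy $\mathcal R^{\rm avg}\le\mathcal R^{\max}\le M\mathcal R^{\rm avg}$.

The results are expressed through the following quantities, defined for any positive vector $B$:
\begin{align*}
D_m(B)&=\max_{\theta_1,\dots,\theta_K\in[-1,1]^M}\ \sum_n\frac{w_{mn}^2}{B_n}\max_b\ \ip{w_n-w_m}{\theta_b}_+ ,\\
\Phi_m(B)&=\sum_n w_{mn}^2\Big(1+\frac{B_m}{B_n}\Big)+T\,D_m(B).
\end{align*}
Here $D_m$ measures how much disagreement $K$ arms can create between client $m$ and the clients whose rewards it needs. Choosing sign vectors for the $\theta_b$ and using H\"older's inequality gives
\begin{equation}\label{eq:sandwich}
\max_n\frac{w_{mn}^2\|w_n-w_m\|_1}{B_n}\ \le\ D_m(B)\ \le\ \sum_n\frac{w_{mn}^2\|w_n-w_m\|_1}{B_n},
\end{equation}
with equality on the right when $K\ge M-1$. We call a budget \emph{admissible} if
\begin{equation}\label{eq:adm}
B_m^2\ \ge\ KT\,\Phi_m(B)\qquad\text{for all } m .
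\end{equation}
Note that $\Phi_m(\lambda B)\le\Phi_m(B)$ for $\lambda\ge1$. Our goal is to show that the budgets which can be met are essentially the admissible ones.

\section{Regret Bound Analyses}

We first isolate the change of measure behind the lower bounds. It shows that a bias $h$ can be hidden in one arm unless the clients carrying it pull the candidate arms often enough.

\begin{lemma}\label{lem:hide}
Fix a policy and a Bernoulli instance $\mu$. Let $A$ be a set of at least $K/2$ arms with $\mu_a=\frac12\one$, and let $h\in[0,\frac14]^M$ satisfy
\[
\sum_n h_n^2\,\E_\mu N_{n,A}\le K/16 .
\]
Then there is a Bernoulli instance $\mu'$ such that $R_m(\mu)+R_m(\mu')\ge\epsilon T/2$ for every client $m$ and $\epsilon>0$ with $\max_b\ip{w_m}{\mu_b}=\frac12+\epsilon$ and $\ip{w_m}{h}=2\epsilon$.
\end{lemma}

\begin{proof}
Some $a\in A$ has $\sum_nh_n^2\E_\mu N_{n,a}\le1/8$. Let $\mu'$ be obtained by adding $h$ to $\mu_a$. For $0\le x\le\frac14$,
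\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le4x^2 .
\end{equation}
By the chain rule, the laws $P_\mu$ and $P_{\mu'}$ of the history of all clients satisfy $\mathrm{KL}(P_\mu\|P_{\mu'})\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, so $\E_{\mu'}N_{m,a}-\E_\mu N_{m,a}\le T/2$.

For a client $m$ as in the statement, arm $a$ has gap $\epsilon$ under $\mu$, and all other arms have gap at least $\epsilon$ under $\mu'$. Hence
$R_m(\mu)+R_m(\mu')\ge\epsilon\,\E_\mu N_{m,a}+\epsilon\,(T-\E_{\mu'}N_{m,a})\ge\epsilon T/2$.
\end{proof}

As a first application, take $\epsilon=\frac18\sqrt{K/(MT)}$, $\mu_1=(\frac12+\epsilon)\one$, $A=\{2,\dots,K\}$ and $h=2\epsilon\one$. The lemma applies to all clients at once, and for every $W$ it gives
\begin{equation}\label{eq:base}
\mathcal R^{\rm avg}\ge\tfrac1{32}\sqrt{KT/M}.
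\end{equation}

\subsection{Mean-gap independent}

We now show that admissibility is necessary for stochastic rewards.

\begin{theorem}\label{th:lower}
For every $W$, if a policy meets a budget $B$ on all Bernoulli instances, then $KT\,\Phi_m(B)\le41600\,B_m^2$ for all $m$. In particular, $204B$ is admissible.
\end{theorem}

\begin{proof}
Fix $m$. Since $\sum_nw_{mn}^2\le1$ and $B_n\ge K$, we have $KT\Phi_m(B)\le3T^2+TB_m$. This proves the claim if $B_m>T/40$. Assume from now on that $\epsilon=5B_m/T\le1/8$.

Let $J=\lfloor K/2\rfloor$ and take any $\theta_1,\dots,\theta_J\in[-1,1]^M$. The arms $b\le J$ are decoys, with means
\[
\mu_b=\big(\tfrac12+\epsilon\big)\one+\tfrac18\big(\theta_b-\ip{w_m}{\theta_b}\one\big)\in[0,1]^M .
\]
The other arms form the set $A$ and have means $\frac12\one$. For client $n$, decoy $b$ is worth $\frac12+\epsilon+\frac18\ip{w_n-w_m}{\theta_b}$. In particular, every decoy is worth exactly $\frac12+\epsilon$ to client $m$. Define
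\[
\delta_n=\max_{b\le J}\ip{w_n-w_m}{\theta_b},\qquad
v_n=\max\Big\{1,\frac{T(\epsilon+\delta_n/8)}{B_n}\Big\},\qquad
V=\sum_nw_{mn}^2v_n .
\]
The arms of $A$ have gap $(\epsilon+\delta_n/8)_+$ for client $n$. Since this client makes $T$ pulls and meets its budget, $\E_\mu N_{n,A}\le T/v_n$. Moreover, $v_n\le T/K$ because $\delta_n\le2$.

We distribute the bias over the clients by setting $h_n=2\epsilon w_{mn}v_n/V$. Then
\[
\ip{w_m}{h}=2\epsilon,\qquad
\sum_nh_n^2\,\E_\mu N_{n,A}\le\sum_n\frac{h_n^2T}{v_n}=\frac{4\epsilon^2T}{V}.
\]
Suppose that $4\epsilon^2T/V\le K/16$. Then $h_n^2\le Kv_n/(16T)\le1/16$ for every $n$, so Lemma~\ref{lem:hide} applies. It gives $R_m(\mu)+R_m(\mu')\ge\epsilon T/2>2B_m$, a contradiction. Therefore, for every choice of the $\theta_b$,
\begin{equation}\label{eq:V}
KTV\le64\epsilon^2T^2=1600B_m^2 .
\end{equation}

We use \eqref{eq:V} twice. With $\theta_b=0$ we have $V\ge\frac12\sum_nw_{mn}^2(1+B_m/B_n)$. Next, take $K$ vectors attaining $D_m(B)$. Since $K\le3J$, they can be covered by three groups of $J$ vectors. One group satisfies $\sum_nw_{mn}^2(\delta_n)_+/B_n\ge D_m(B)/3$, and for this group $V\ge TD_m(B)/24$. Adding the two bounds gives $KT\Phi_m(B)\le(2+24)\cdot1600B_m^2$. The last assertion follows from $204^2=41616$ and $\Phi_m(204B)\le\Phi_m(B)$.
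\end{proof}

Admissibility is also sufficient, and the graph contributes only an additive term.

\begin{theorem}\label{th:upper}
Let $d<\infty$, let $B$ be admissible, and put $k=2\lceil\log_2K\rceil+1$. There is a decentralized policy such that, on every stochastic instance,
\[
R_m\le660\sqrt k\,B_m+2d\qquad\text{for all } m .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in the Appendix. Client $n$ pulls arm $a$ about $B_n/(K(\Delta_a^n+B_n/T))$ times, which it can afford. For any $x_1,\dots,x_K\in\mathbb R^M$,
\begin{equation}\label{eq:transfer}
\max_b\ip{w_n}{x_b-x_a}\le\max_b\ip{w_m}{x_b-x_a}+\max_b\ip{w_n-w_m}{x_b-x_a}.
\end{equation}
With $x=\mu$, this bounds the gaps at client $n$ by the gaps at client $m$ and the disagreement measured by $D_m$. An arm that is nearly optimal for $m$ is therefore estimated with variance of order $K\Phi_m(B)/T\le(B_m/T)^2$. An induction over epochs replaces the true gaps by estimated ones.
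\end{proof}

\begin{remark}
Client $m$ uses only $T$, $K$, $d$, its own row and its own budget. It does not need to hear from the clients that depend on it. The graph enters only through the delivery time $d$, so the theorem also covers temporal graphs. For instance, one may take $d=M-1$ for any sequence of connected undirected graphs.
\end{remark}

\subsection{Adversarial}

The same quantity $\Phi_m$ governs adversarial rewards. In the centralized setting, the only additional requirement is that each budget be at least of order $\sqrt T$.

\begin{theorem}\label{th:adv}
Consider adversarial rewards, any $W$ and any budget $B$.
\begin{enumerate}
\item[(i)] If a policy meets $B$, then $(204B_m)^2\ge T(1+K\Phi_m(B))$ for all $m$.
\item[(ii)] If $B_m^2\ge T(d+K\Phi_m(B))$ for all $m$, then a decentralized policy achieves $R_m\le(3\log T+4)B_m$ for all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and sketch of (ii)]
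The regret of a client on a stochastic instance is at most the expectation of its regret on the realized reward sequence. Hence all stochastic lower bounds, including Theorem~\ref{th:lower}, remain valid.

Next, let $\xi_t$ be independent fair bits. At every client, give arm 1 the reward $\xi_t$ and all other arms the reward $1-\xi_t$. Every client collects $T/2$ in expectation, so its regret averaged over $\xi$ is
\begin{equation}\label{eq:sqrtT}
\E\Big|\sum_t\xi_t-\frac T2\Big|\ge\sqrt{T/8}.
\end{equation}
Here we used that a sum of $T$ independent uniform signs has expected absolute value at least $\sqrt{T/2}$ \citep{szarek}. Thus $T\le8B_m^2$, and adding Theorem~\ref{th:lower} proves (i).

Part (ii) is proved in the Appendix. Each client follows the regularized leader on mini-batches of length $d$. The log-barrier makes its probabilities at least inversely proportional to its cumulative estimated gaps. We then apply \eqref{eq:transfer} to the cumulative estimates themselves, so these need only be bounded and need not be accurate.
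\end{proof}

\begin{remark}
For $d=1$ the two parts match up to $O(\log T)$. For $w_m=\one/M$ and $T\ge KM$, part (ii) gives regret $O(\sqrt{(d+K/M)T}\log T)$, which has the form found by \citet{qiu}. Mini-batch constructions on paths show that a term of order $\sqrt{dT}$ is necessary on some graphs \citep{yi,xu}. We do not claim that it is necessary on every graph.
\end{remark}

\subsection{Explicit rates}

Equal budgets yield the minimax regret of the worst-off client. Define
\[
\sigma=\max_m\|w_m\|_2,\qquad \kappa=\max_mD_m(\one),\qquad
Q=\sigma\sqrt{KT}+(\kappa K)^{1/3}T^{2/3}.
\]
When $K\ge M-1$, we simply have $\kappa=\max_m\sum_nw_{mn}^2\|w_n-w_m\|_1$.

\begin{theorem}\label{th:max}
Let $T\ge KM$ and $d<\infty$. For every $W$,
\begin{align*}
cQ&\le\mathcal R^{\max}\le C\sqrt{\log K}\,Q+2d &&\text{for stochastic rewards},\\
c(Q+\sqrt T)&\le\mathcal R^{\max}\le C(Q+\sqrt{dT})\log T &&\text{for adversarial rewards}.
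\end{align*}
\end{theorem}

\begin{proof}
For $B=b\one$ we have $\Phi_m(B)=2\|w_m\|_2^2+TD_m(\one)/b$. Since $\sigma\ge M^{-1/2}$, we have $Q\ge K$. If $b\ge2Q$, then $KT\Phi_m(B)\le2Q^2+Q^3/b\le4Q^2$. The upper bounds follow from Theorem~\ref{th:upper} with $b=2Q$ and from Theorem~\ref{th:adv} with $b=2Q+\sqrt{dT}$.

Conversely, suppose that a policy has $\max_mR_m\le R$ on all instances. By \eqref{eq:base}, $b=32R\ge K$, so $b\one$ is a budget that the policy meets. Theorem~\ref{th:lower} gives $41600\,b^2\ge2\sigma^2KT$ and $41600\,b^3\ge\kappa KT^2$. The additional adversarial term comes from \eqref{eq:sqrtT}.
\end{proof}

Unequal budgets show how regret can be shifted between clients. Call $(m,n)$ a \emph{conflict} if $w_{mn}>0$ and $w_n\ne w_m$. In a conflict, $m$ needs the rewards of a client with a different objective.

\begin{theorem}\label{th:exp}
Fix $M$, $K$, $W$ and $G$, consider stochastic rewards, and let $T\to\infty$.
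\begin{enumerate}
\item[(i)] Both $\mathcal R^{\rm avg}$ and $\mathcal R^{\max}$ are $\Theta(\sqrt T)$ if $d<\infty$ and there is no conflict, $\Theta(T^{2/3})$ if $d<\infty$ and there is a conflict, and $\Theta(T)$ if $d=\infty$.
\item[(ii)] Let $d<\infty$ and $\beta\in[0,1]^M$. The clients can simultaneously guarantee worst-case regrets $O(T^{\beta_m})$ if and only if
\[
\beta_m\ge\tfrac12\ \text{ for every } m,\qquad 2\beta_m+\beta_n\ge2\ \text{ for every conflict }(m,n).
\]
\end{enumerate}
Both statements hold for adversarial rewards, with an extra factor $\log T$ in the upper bounds.
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich}, $\kappa>0$ exactly when there is a conflict. Theorem~\ref{th:max} thus gives (i) for $d<\infty$.

For $d=\infty$ we use the argument of \citet{xu} for disconnected graphs. Take $w_{mn}>0$ with no path from $n$ to $m$. Let all rewards equal $1/2$, except that arm 1 at client $n$ always pays $0$ in one instance and always pays $1$ in another. The actions of $m$ have the same law in both instances. Its two regrets are $\frac12w_{mn}\E N_{m,1}$ and $\frac12w_{mn}(T-\E N_{m,1})$, which add up to $w_{mn}T/2$.

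For (ii), take $B_m=LT^{\beta_m}$ with a constant $L\ge K$. By \eqref{eq:sandwich}, $KT\Phi_m(B)$ is of the order of a sum of three kinds of terms: $T$, then $T^{1+\beta_m-\beta_n}$ for each $n$ with $w_{mn}>0$, and $T^{2-\beta_n}$ for each conflict $(m,n)$. Theorem~\ref{th:lower} forces the first and third kinds to be $O(T^{2\beta_m})$, which gives the stated inequalities. Conversely, these inequalities make all three kinds $O(T^{2\beta_m})$, since they imply $\beta_m+\beta_n\ge1$. As $\Phi_m(B)$ does not increase with $L$, the hypotheses of Theorems~\ref{th:upper} and~\ref{th:adv}(ii) hold for large $L$.
\end{proof}

\begin{remark}
There is no conflict exactly when the clients split into groups, each sharing one row that is supported inside the group. Independent bandits and common-objective systems, possibly weighted and placed side by side, are therefore the only cases with rate $\sqrt T$. In a conflict $(m,n)$, guaranteeing $O(\sqrt T)$ to client $m$ forces linear worst-case regret on client $n$, by Theorem~\ref{th:lower}.
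\end{remark}

Finally, we treat the model of \citet{shi}, whose criterion is the sum of the regrets. The lower bound must now affect a constant fraction of the clients on a single instance.

\begin{theorem}\label{th:pers}
Let $w_m=\alpha e_m+(1-\alpha)\one/M$ with $\alpha\in[0,1]$, and let $T\ge KM$ and $d<\infty$. The bounds of Theorem~\ref{th:max} hold for both $\mathcal R^{\rm avg}$ and $\mathcal R^{\max}$, with $Q$ replaced by
\[
Q_\alpha=\Big(\alpha+\frac1{\sqrt M}\Big)\sqrt{KT}+\Big(\frac{\alpha(1-\alpha)^2K}{M}\Big)^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{proof}
We have $\sigma\le\alpha+M^{-1/2}$ and $\|w_n-w_m\|_1=2\alpha$ for $n\ne m$. Thus $\kappa\le2\alpha(1-\alpha)^2/M$ by \eqref{eq:sandwich}, and the upper bounds follow from Theorem~\ref{th:max}.

Since \eqref{eq:sqrtT} holds for all clients at once, it remains to prove the stochastic lower bound for $\mathcal R^{\rm avg}$. Let a policy have average regret at most $R$ on all Bernoulli instances. By \eqref{eq:base},
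\begin{equation}\label{eq:Rbase}
R\ge\tfrac1{32}\sqrt{KT/M}\ge K/32 .
\end{equation}

\emph{The term $\alpha\sqrt{KT}$.} Draw independent uniform arms $X_1,\dots,X_M$ and put $\eta=\frac18\sqrt{K/T}$. At client $n$, let arm $X_n$ have mean $\frac12+\eta$ and all other arms mean $\frac12$. Let $f_a$ be the fraction of clients with $X_n=a$. Comparing client $m$ with arm $X_m$ and averaging over $X$ gives
\[
\E_XR_m\ge\alpha\eta\,(T-\E N_{m,X_m})-(1-\alpha)\eta T\,\E\big[\max_af_a-f_{X_m}\big].
\]
Here $\E f_{X_m}\ge1/K$, while $\E\max_af_a\le1/K+(\sum_a\mathrm{Var}f_a)^{1/2}\le1/K+M^{-1/2}$.

Condition on $(X_n)_{n\ne m}$, and let $\E_0$ refer to the instance in which the bias of client $m$ is removed. As in \citet{auer}, the chain rule, \eqref{eq:kl} and Pinsker's inequality yield
\[
\E N_{m,X_m}\le\frac1K\sum_a\Big(\E_0N_{m,a}+T\sqrt{2\eta^2\E_0N_{m,a}}\Big)\le\frac T2+T\eta\sqrt{\frac{2T}{K}}\le\frac{3T}4 .
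\]
Averaging over $m$ gives $R\ge\frac1{32}\alpha\sqrt{KT}-\frac18\sqrt{KT/M}$. Together with \eqref{eq:Rbase}, this implies $R\ge\alpha\sqrt{KT}/160$.

\emph{The term of order $T^{2/3}$.} We may assume $0<\alpha<1$. Split the clients into a group $I_0$ of size $\lceil M/2\rceil$, which carries the bias, and a group $I_1$ of size $\lfloor M/2\rfloor\ge M/3$. Let $\one_{I_0}$ be the indicator vector of $I_0$, and let $u=(1-\alpha)|I_0|/M\ge(1-\alpha)/2$. Then $\ip{w_m}{\one_{I_0}}$ equals $u$ on $I_1$ and $u+\alpha$ on $I_0$. Set
\[
\gamma=\frac1{16}\sqrt{\frac{\alpha K}{MR}},\qquad h=\gamma\one_{I_0},\qquad \epsilon=\frac{u\gamma}2,\qquad
\mu_1=\big(\tfrac12+\epsilon\big)\one+\tfrac14(\one_{I_0}-u\one),
\]
and give the arms of $A=\{2,\dots,K\}$ the means $\frac12\one$. By \eqref{eq:Rbase} and $M\ge2$ we have $\gamma\le1/4$, so $\mu_1\in[0,1]^M$.

For clients in $I_0$, the arms of $A$ have gap at least $\alpha/4$. The total regret is at most $MR$, so
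\[
\sum_nh_n^2\,\E_\mu N_{n,A}\le\gamma^2\cdot\frac{4MR}\alpha\le\frac K{16}.
\]
Every $m\in I_1$ has $\max_b\ip{w_m}{\mu_b}=\frac12+\epsilon$ and $\ip{w_m}{h}=2\epsilon$. Summing Lemma~\ref{lem:hide} over $I_1$ gives $2MR\ge(M/3)\,\epsilon T/2$. Hence $R\ge(1-\alpha)\gamma T/48$, that is,
\[
R^3\ge\frac{\alpha(1-\alpha)^2KT^2}{768^2M}.\qedhere
\]
\end{proof}

\begin{remark}
The two endpoints behave differently. Near the common objective, the term of order $T^{2/3}$ dominates $Q_\alpha$ as soon as $\alpha\gg\sqrt{K/(MT)}$. Near independent bandits, it dominates only when $1-\alpha\gg(KM^2/T)^{1/4}$.
\end{remark}

\section{Conclusion}

We have characterized the worst-case regrets attainable in multi-agent MAB with personalized objectives by the system of inequalities \eqref{eq:adm}. A single conflict raises the minimax rate from $\sqrt T$ to $T^{2/3}$, however well the clients communicate. Clients that explore according to their own gaps and budgets attain the optimal trade-off up to logarithmic factors.

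Three points remain open. The first is whether the factors $\sqrt{\log K}$ and $\log T$ can be reduced. The second concerns the average regret. For a general weight matrix we determine its order in $T$, but its dependence on $W$ only up to an additional factor $M$, which Theorem~\ref{th:pers} removes for the personalization model. The third is the exact joint dependence on $W$ and $G$ for adversarial rewards when $d$ is large.

\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe} N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Alon et al.(2015)]{alon} N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.
\bibitem[Auer et al.(2002)]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
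\bibitem[Bart\'ok et al.(2014)]{bartok} G. Bart\'ok, D. P. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari. Partial monitoring: Classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Bubeck et al.(2018)]{bubeck} S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem[Erraqabi et al.(2017)]{erraqabi} A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. \emph{AISTATS}, 2017.
\bibitem[Foster and Rakhlin(2020)]{foster} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Kirschner et al.(2020)]{kirschner} J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. \emph{COLT}, 2020.
\bibitem[Lai and Robbins(1985)]{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
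\bibitem[Lattimore(2015)]{pareto} T. Lattimore. The Pareto regret frontier for bandits. \emph{NIPS}, 2015.
\bibitem[Lattimore and Szepesv\'ari(2020)]{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lugosi and Mendelson(2019)]{mom} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 2019.
\bibitem[Qiu et al.(2026)]{qiu} H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
\bibitem[R\'eda et al.(2022)]{reda} C. R\'eda, S. Vakili and E. Kaufmann. Near-optimal collaborative learning in bandits. \emph{NeurIPS}, 2022.
\bibitem[Shi et al.(2021)]{shi} C. Shi, C. Shen and J. Yang. Federated multi-armed bandits with personalization. \emph{AISTATS}, 2021.
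\bibitem[Shidani and Vakili(2024)]{shidani} A. Shidani and S. Vakili. Optimal regret bounds for collaborative learning in bandits. \emph{ALT}, 2024.
\bibitem[Simchi-Levi and Wang(2023)]{slw} D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. \emph{AISTATS}, 2023.
\bibitem[Simchi-Levi and Xu(2022)]{slx} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem[Szarek(1976)]{szarek} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 1976.
\bibitem[Weinberger and Ordentlich(2002)]{wo} M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 2002.
\bibitem[Xu and Klabjan(2023)]{xu} M. Xu and D. Klabjan. Regret lower bounds in multi-agent multi-armed bandit. arXiv preprint, August 2023.
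\bibitem[Yi and Vojnovi\'c(2023)]{yi} J. Yi and M. Vojnovi\'c. Doubly adversarial federated bandits. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Proof of Results in Section 3}

The budget $B$ is fixed throughout, and we write $\Phi_m$ and $D_m$ for $\Phi_m(B)$ and $D_m(B)$.

\subsection{Proof of Theorem \ref{th:upper}}

\begin{proof}
\emph{The policy.} For $j\ge0$, let
\[
\tau_j=2^j\lceil d/k\rceil,\qquad \epsilon_{n,j}=\frac{16B_n}{\sqrt{T\tau_j}} .
\]
Epoch $j$ lasts $2k\tau_j$ rounds, and the last epoch is cut off at time $T$. At the start of epoch $j$, client $n$ holds estimates $\hat\nu^n_{j,a}$, with $\hat\nu^n_{0,a}=0$. It computes $\hat\Delta^n_{j,a}=\max_b\hat\nu^n_{j,b}-\hat\nu^n_{j,a}$ and selects one arm of estimated gap zero. Every other arm receives probability
\[
p^n_{j,a}=\frac{1}{K(1+\hat\Delta^n_{j,a}/\epsilon_{n,j})},
\]
and the selected arm receives the remainder, which is at least $1/K$. Consequently,
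\begin{equation}\label{eq:igw}
\frac1{p^n_{j,a}}\le K\Big(1+\frac{\hat\Delta^n_{j,a}}{\epsilon_{n,j}}\Big)\quad\text{for all } a,
\qquad \sum_ap^n_{j,a}\hat\Delta^n_{j,a}\le\epsilon_{n,j}.
\end{equation}

During the epoch, clients draw arms from these distributions, independently across clients and rounds. The first half of the epoch is divided into $k$ groups of $\tau_j$ rounds. For each group and arm, client $n$ computes the group average of $r^n_a(t)\mathbb I\{a^n_t=a\}/p^n_{j,a}$. These numbers are forwarded through the graph during the second half, which lasts at least $d$ rounds. Client $m$ combines them with the weights $w_{mn}$ and takes $\hat\nu^m_{j+1,a}$ to be the median of the $k$ results. This is the median-of-means estimator \citep[see][]{mom}. Conditionally on the history before epoch $j$, the $k$ results are independent, with mean $\nu_a^m$ and variance at most
\begin{equation}\label{eq:var}
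\frac1{\tau_j}\sum_n\frac{w_{mn}^2}{p^n_{j,a}} .
\end{equation}

\emph{Errors and gaps.} For $j\ge1$ define
\[
Z_{m,j}=\max_a\big(|\hat\nu^m_{j,a}-\nu^m_a|-\tfrac12\Delta^m_a\big)\ge0 .
\]
The definition gives $|\max_b\hat\nu^m_{j,b}-\max_b\nu^m_b|\le Z_{m,j}$, and hence
\begin{equation}\label{eq:gaps}
\tfrac12\Delta^m_a-2Z_{m,j}\le\hat\Delta^m_{j,a}\le\tfrac32\Delta^m_a+2Z_{m,j}.
\end{equation}
We prove by induction, for all clients together, that every epoch $j\ge1$ which begins by time $T$ satisfies
\begin{equation}\label{eq:ind}
\E Z_{m,j}\le\epsilon_{m,j}.
\end{equation}

\emph{The variance.} Fix a completed epoch $j\ge0$ and a client $m$, and write $\epsilon=\epsilon_{m,j}$. We have $\epsilon/\epsilon_{n,j}=B_m/B_n$. Since $\tau_j\le T$, we also have $1/\epsilon_{n,j}\le T/B_n$. Apply \eqref{eq:transfer} with $x=\mu$, and note that $\theta_b=\mu_b-\mu_a$ lies in $[-1,1]^M$. This gives
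\[
\sum_nw_{mn}^2\frac{\Delta^n_a}{\epsilon_{n,j}}\le\frac{\Delta^m_a}{\epsilon}\sum_nw_{mn}^2\frac{B_m}{B_n}+TD_m .
\]
For $j\ge1$, combining this with \eqref{eq:igw} and \eqref{eq:gaps} yields
\begin{equation}\label{eq:U}
\sum_n\frac{w_{mn}^2}{p^n_{j,a}}\le2K\Phi_m\Big(U+\frac{\Delta^m_a}{\epsilon}\Big),
\qquad U=1+\frac1{\Phi_m}\sum_nw_{mn}^2\frac{Z_{n,j}}{\epsilon_{n,j}} .
\end{equation}
The variable $U$ is determined before epoch $j$. The induction hypothesis and $\sum_nw_{mn}^2\le\Phi_m$ give $\E U\le2$. For $j=0$ all distributions are uniform, so the inequality in \eqref{eq:U} holds with $U=1$ and no hypothesis is needed.

Admissibility gives $2K\Phi_m/\tau_j\le2B_m^2/(T\tau_j)=\epsilon^2/128$. In both cases, the variance \eqref{eq:var} is therefore at most
\[
s_a^2=\frac{\epsilon^2U+\epsilon\Delta_a^m}{128}.
\]

\emph{The induction step.} Let $\Xi=\max_a(\hat\nu^m_{j+1,a}-\nu^m_a)^2/s_a^2$ and $l=(k+1)/2$, so that $l\ge2$ and $K\le2^l$. If the median deviates by more than $s_a\sqrt y$, then so do at least $l$ of the $k$ results. For $y\ge8$, Chebyshev's inequality and a union bound give, conditionally on the history before the epoch,
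\[
\Pr(\Xi>y)\le K\,2^k\,y^{-l}\le(8/y)^l\le(8/y)^2 .
\]
The conditional mean of $\Xi$ is thus at most $16$, and $\E[\Xi U]\le32$. For every arm,
\[
|\hat\nu^m_{j+1,a}-\nu^m_a|\le\epsilon\sqrt{\frac{\Xi U}{128}}+\sqrt{\frac{\Xi\epsilon\Delta^m_a}{128}}
\le\epsilon\sqrt{\frac{\Xi U}{128}}+\frac{\Xi\epsilon}{256}+\frac{\Delta^m_a}2 .
\]
By Jensen's inequality, $\E Z_{m,j+1}\le(\frac12+\frac1{16})\epsilon\le\epsilon/\sqrt2=\epsilon_{m,j+1}$. This proves \eqref{eq:ind}.

\emph{The regret.} Epoch $0$ costs at most $2k\tau_0\le2d+2k$. By \eqref{eq:igw}, \eqref{eq:gaps} and \eqref{eq:ind}, a round of epoch $j\ge1$ costs
\[
\E\sum_ap^m_{j,a}\Delta^m_a\le2\epsilon_{m,j}+4\,\E Z_{m,j}\le6\epsilon_{m,j}.
\]
Epoch $j\ge1$ begins only if epoch $j-1$ was completed, which requires $k\tau_j\le T$. Summing the geometric series,
\[
R_m\le2d+2k+192\,kB_m\sum_{j\ge1:\,k\tau_j\le T}\sqrt{\frac{\tau_j}T}\le2d+2k+656\sqrt k\,B_m .
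\]
Since $\sqrt k\le K\le B_m$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:adv}(ii)}

\begin{proof}
\emph{The policy.} We work with the losses $\ell^n_a(t)=1-r^n_a(t)$. Divide time into mini-batches of $d$ rounds, the last possibly shorter. Following \citet{wo}, each client runs two copies of one algorithm, on the odd and on the even batches. A full batch separates consecutive batches of a copy, so all data that the copy needs arrive in time.

Consider one copy and number its batches $s=1,2,\dots$. In each round $t$ of batch $s$, client $n$ draws its arm independently from a distribution $q^n_s$ defined below. It then forwards the estimates
\[
y^n_a(t)=\frac{\ell^n_a(t)\,\mathbb I\{a^n_t=a\}}{q^n_{s,a}} .
\]
Let $Y_{s,a}\in\mathbb R^M$ be the sum of the vectors $y_a(t)=(y^n_a(t))_n$ over the earlier batches of the copy. Client $n$ knows $L^n_{s,a}=\ip{w_n}{Y_{s,a}}$. Minimizing over the probability simplex, it sets
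\[
p^n_s=\arg\min_p\big\{\ip{L^n_s}{p}+F_n(p)\big\},\qquad
F_n(p)=B_n\sum_ap_a\log p_a-\frac{B_n}K\sum_a\log p_a ,
\]
and $q^n_{s,a}=(1-K/T)p^n_{s,a}+1/T$. Since $T\ge2K$, we have $q^n_{s,a}\ge p^n_{s,a}/2$. We also have $y^n_a(t)\le T$.

\emph{Reduction to a variance bound.} Fix $m$, and let $x_s=L^m_{s+1}-L^m_s\ge0$ be the estimated loss of batch $s$. Let $a^*$ be a best arm for $m$ over the whole game, and put $u=(1-K/T)e_{a^*}+\one/T$. The standard inequality for following the regularized leader \citep[Chapter 28]{book} states that
\[
\sum_s\ip{x_s}{p^m_s-u}\le F_m(u)-F_m(p^m_1)+\sum_s\Big(\ip{x_s}{p^m_s-p^m_{s+1}}-\mathcal D(p^m_{s+1},p^m_s)\Big),
\]
where $\mathcal D$ is the Bregman divergence of $F_m$. Here $p^m_1$ is uniform, so $F_m(p^m_1)=0$, and $F_m(u)\le B_m\log T$.

The log-barrier is convex, so $\mathcal D$ is at least the divergence of the entropy term. For $x\ge0$ and $p>0$,
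\[
\max_{z>0}\Big\{x(p-z)-B_m\Big(z\log\frac zp-z+p\Big)\Big\}=B_m\,p\Big(\frac x{B_m}-1+e^{-x/B_m}\Big)\le\frac{px^2}{2B_m}.
\]
Thus the term of batch $s$ on the right is at most $\sum_ap^m_{s,a}x_{s,a}^2/(2B_m)$.

Let $d_s\le d$ be the length of the batch. Conditionally on the past, the mean of $x_{s,a}$ is the true weighted loss of arm $a$ on the batch, which is at most $d_s$. Its variance is at most $d_s\sum_nw_{mn}^2/q^n_{s,a}$. Replacing $p^m_s$ by $q^m_s$ and $u$ by $e_{a^*}$ costs at most $2K/T$ per round. Adding the two copies, we obtain
\begin{equation}\label{eq:ftrl}
R_m\le2K+2B_m\log T+\frac1{2B_m}\sum_sd_s\big(d+2\,\E V_s\big),
\qquad V_s=\sum_ap^m_{s,a}\sum_n\frac{w_{mn}^2}{p^n_{s,a}},
\end{equation}
where $s$ now ranges over the batches of both copies. Put $\Lambda=\log T+2$. We show that $\E V_s\le K\Lambda\Phi_m$, omitting the index $s$.

\emph{Probabilities and estimated gaps.} Let $g^n_a=L^n_a-\min_bL^n_b$. The minimizer $p^n$ is interior, so $L^n_a+B_n\log p^n_a-B_n/(Kp^n_a)$ does not depend on $a$. An arm $b$ minimizing $L^n$ therefore has the largest probability, $p^n_b\ge1/K$, and
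\[
g^n_a=B_n\log\frac{p^n_b}{p^n_a}+\frac{B_n}K\Big(\frac1{p^n_a}-\frac1{p^n_b}\Big).
\]
Since the logarithm is nonnegative and entropy is at most $\log K$, this gives
\begin{equation}\label{eq:kkt}
\frac1{p^n_a}\le K\Big(1+\frac{g^n_a}{B_n}\Big),\qquad \sum_ap^n_ag^n_a\le B_n(\log K+1).
\end{equation}

\emph{Truncating the estimates.} Write $Y_a=\bar Y_a+Y'_a$, where $\bar Y_a$ is $Y_a$ truncated coordinatewise at $\Lambda T$. A coordinate of $Y_a/T$ is a sum of at most $T$ terms in $[0,1]$, each with conditional mean at most $1/T$. Using $e^z\le1+(e-1)z$ on $[0,1]$, we get $\E\exp(Y^n_a/T)\le e^{e-1}$. Since $z_+\le e^{z-1}$, every coordinate of $Y'_a$ has mean at most
\[
Te^{-\Lambda-1}e^{e-1}=e^{e-4}<\tfrac12 .
\]
Hence $H_n=\sum_a\ip{w_n+w_m}{Y'_a}$ satisfies $\E H_n\le K\le B_m$.

\emph{Comparing clients.} For each arm $a$, the vectors $\theta^a_b=(\bar Y_a-\bar Y_b)/(\Lambda T)$ lie in $[-1,1]^M$ and do not depend on $n$. Also $\ip{w_n-w_m}{Y'_a-Y'_b}\le H_n$. Inequality \eqref{eq:transfer}, applied to the vectors $-Y_1,\dots,-Y_K$, gives
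\[
g^n_a\le g^m_a+\Lambda T\max_b\ip{w_n-w_m}{\theta^a_b}+H_n .
\]
Insert this into the first inequality of \eqref{eq:kkt} and sum over $n$ with weights $w_{mn}^2$. By the definition of $D_m$,
\[
\sum_n\frac{w_{mn}^2}{p^n_a}\le K\Big(\sum_nw_{mn}^2\Big(1+\frac{g^m_a+H_n}{B_n}\Big)+\Lambda TD_m\Big).
\]
Now average over $a$ with weights $p^m_a$, use the second inequality of \eqref{eq:kkt}, and take expectations:
\[
\E V\le K\Big(\sum_nw_{mn}^2\Big(1+(\log K+2)\frac{B_m}{B_n}\Big)+\Lambda TD_m\Big)\le K\Lambda\Phi_m .
\]
Finally, \eqref{eq:ftrl}, the bound $K\le B_m$ and the hypothesis $T(d+K\Phi_m)\le B_m^2$ yield
\[
R_m\le2B_m+2B_m\log T+\Lambda B_m=(3\log T+4)B_m .\qedhere
\]
\end{proof}

\end{document}
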